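\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sampling-rate Theorem for Single-input Linear Systems with Real Unstable Poles and Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often a linear system with control-linear noise of intensity $\sigma$ must be sampled in order to be stabilized. The controller may be nonlinear and may choose each sampling time from the past samples. For stabilizable single-input systems whose unstable eigenvalues are real, we show that the minimal average sampling rate is $\alpha/L+h/L^2$ up to universal constant factors, which do not depend on the dimension. Here $\alpha$ is the largest unstable eigenvalue, $h$ is the sum of the unstable eigenvalues, and $L=\log(e+1/(h\sigma^2))$. This law holds for boundedness in probability at every noise level, and for mean-square stability whenever $2h\sigma^2<1$. For the same class of systems, we also find the largest noise variance under which periodic sampling achieves mean-square stability, up to a universal constant in the exponent.
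\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the It\^o system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
dx_t&=Ax_t\,dt+Bu(t)(dt+\sigma\,dw_t),\\
y_k&=x_{t_k},\qquad 0=t_0<t_1<t_2<\cdots,
\end{aligned}
\right.
\end{equation}
with state $x_t\in\R^n$, input $u(t)\in\R^m$, noise intensity $\sigma>0$, and a scalar standard Wiener process $w_t$. Every control action injects an error proportional to its size, and the controller learns of this error only at the next sampling time. Models of this kind describe spacecraft with uncertain thrust and sparse navigation updates~\cite{JCS}.

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and put
\[
\alpha:=\max_i\operatorname{Re}\lambda_i,\qquad h:=\sum_i\max\{\operatorname{Re}\lambda_i,0\}.
\]
When the state is measured continuously, a stabilizable single-input system can be stabilized in mean square by linear feedback exactly when $2h\sigma^2<1$; see~\cite{WW,PDV}. Cheng and Chen~\cite{CC} treated periodic sampling, $t_k=k\tau$. They proved that mean-square stabilizability is equivalent to the existence of a fixed point of a Riccati-type map. They also asked for the largest admissible $\tau$ given $\sigma^2$, and the largest admissible $\sigma^2$ given $\tau$, and explored both numerically. Their stated aim was a fundamental limit on the sampling rate. Such a limit should not depend on the choice of a periodic schedule, a linear controller, or the second moment. We therefore ask
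\begin{description}
\item[Question:] {\it How many samples per unit time does system~\eqref{eq:system} need, if the controller is arbitrary and may decide from past samples when to sample next?}
\end{description}

The analogous question for bits is answered by the data-rate theorem~\cite{TM,NE}. Its counting argument does not apply here, because a sample is an exact vector and its timing is a real number. The closest results that allow arbitrary controllers are for scalar states. Ranade and Sahai~\cite{RS} computed the control capacity of scalar discrete-time systems with a random input gain and proved a strong converse. Ding, Peres, Ranade, and Zhai~\cite{DPRZ} proved a converse for scalar systems with multiplicative observation noise. Wen, Mao, Liu, and Zhou~\cite{WMLZ}, following~\cite{Mao}, found exact periodic sampling thresholds for a scalar system with a fixed Brownian feedback. For vector states, \cite{ACR} gives a mean-square threshold in discrete time when the actuation direction is uniformly random.

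We answer the question, up to universal constants, for single-input systems with real unstable eigenvalues. Let $S=1/(r\sigma^2)$ be the signal-to-noise ratio of the actuator over a time $1/r$. Up to these constants, an average rate $r$ keeps the state bounded in probability if and only if
\[
\alpha\lesssim r\log(e+S)\qquad\text{and}\qquad h\lesssim r\log^2(e+S).
\]
The first condition is the one suggested by the scalar theory. The second is a vector phenomenon: however large the dimension, one sample can offset only about $\log^2(e+S)$ nats of volume growth. Its necessity is the main contribution of the paper. For the same class of systems we obtain explicit two-sided bounds on the thresholds asked for in~\cite{CC}. For several inputs, or for complex unstable eigenvalues, the second condition need not be necessary, and we determine the rate only up to a factor depending on $n$.

\section{Main Results}\label{sec:main}
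Throughout, $(A,B)$ is stabilizable and $h>0$. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

A {\it policy} acts as follows. At time $t_k$ it reads $x_{t_k}$. It then chooses $t_{k+1}\in(t_k,\infty]$ and an input on $[t_k,t_{k+1})$ that is square integrable on bounded sets. Both are measurable functions of $x_{t_0},\ldots,x_{t_k}$ and of a random seed independent of $w$. We require that $t_k\to\infty$ almost surely, and let
\[
N(T):=\#\{k\ge0: t_k<T\}.
\]
Periodic, aperiodic, random, and self-triggered schedules are all allowed. Event triggers that monitor $x_t$ between samples are not, since they require continuous measurement (see~\cite{HJT} for the terminology).

\begin{definition}
A rate $r>0$ is {\bf sufficient} if there is a policy such that, for every $x_0\in\R^n$,
\[
\lim_{M\to\infty}\liminf_{T\to\infty}\bP\big(\|x_T\|\le M,\ N(T)\le rT\big)=1.
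\]
It is {\bf mean-square sufficient} if the policy can be chosen so that, in addition, $\bE[\|x_T\|^2]\to0$ for every $x_0$. The infima of these two sets of rates are denoted by $r^*$ and $r^*_{\rm ms}$.
\end{definition}

The two-sided results are proved under the following assumption.

\begin{assumption}\label{ass}
There is a single input ($m=1$), and every eigenvalue of $A$ with positive real part is real.
\end{assumption}

\subsection{The minimal sampling rate}
For $r>0$, let
\[
L(r):=\log\Big(e+\frac1{r\sigma^2}\Big).
\]

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, for every $\sigma>0$,
\begin{equation}\label{eq:law}
c\Big(\frac{\alpha}{L(h)}+\frac{h}{L(h)^2}\Big)\le r^*\le C\Big(\frac{\alpha}{L(h)}+\frac{h}{L(h)^2}\Big).
\end{equation}
If $2h\sigma^2<1$, then the same bounds hold for $r^*_{\rm ms}$.
\end{theorem}

The upper bound comes from three constructions. Following~\cite{CC}, we call the system {\it mean-square stabilizable with period $\tau$} if some feedback $u(t)=K(t-k\tau)x_{k\tau}$, $t\in[k\tau,(k+1)\tau)$, with $K\in \mathrm L^2([0,\tau),\R^{m\times n})$, gives $\bE[\|x_t\|^2]\to0$ for every $x_0$. Let
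\[
H(\tau):=\alpha\tau+\min\{h\tau,\sqrt{h\tau}\},\qquad c_*:=\sup_{\kappa>0}\bE\big[-\log|1+\kappa Z|\big],
\]
where $Z$ is standard normal. The number $c_*$ is the Shannon control capacity~\cite{RS} of a centered Gaussian gain, in nats. It is positive because $\bE[\log|1+\kappa Z|]=-\kappa^2/2+O(\kappa^4)$ as $\kappa\to0$~\cite[Lemma~4.2]{WMLZ}.

\begin{theorem}\label{thm:suff}
The following items hold without Assumption~\ref{ass}:
\begin{enumerate}
\item If $2h\sigma^2<e^{-6H(\tau)}$, then the system is mean-square stabilizable with period $\tau$, with exponential decay.
\item For every $\sigma>0$ and $r>h/c_*$, there is a policy with deterministic sampling times and linear feedback such that $N(T)\le rT$ for all large $T$ and $x_t\to0$ almost surely.
\item If $2h\sigma^2<1$ and $r>h/c_*$, then there is a policy such that $\bE[\|x_t\|^2]\to0$ exponentially and, almost surely, $N(T)\le rT$ for all large $T$.
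\end{enumerate}
\end{theorem}

The lower bound comes from a strong converse: when the rate is too low, the probability of success is exponentially small.

\begin{theorem}\label{thm:nec}
Let $\sigma,r,M>0$, and let $x_0$ be standard Gaussian and independent of $w$ and of the seed. Put $\Gamma:=\max\{\alpha,h/L(r)\}$ if Assumption~\ref{ass} holds, and $\Gamma:=\alpha$ otherwise. There is a number $C'$, depending only on $(A,B,\sigma,r,M)$, such that for every policy and every $T>0$,
\[
\bP\big(\|x_T\|\le M,\ N(T)\le rT\big)\le C'\exp\big(-(c\,\Gamma-C\,rL(r))\,T\big).
\]
\end{theorem}

\begin{remark}\label{rem:general}
Without Assumption~\ref{ass}, Theorems~\ref{thm:suff} and~\ref{thm:nec} still give~\eqref{eq:law}, with $c$ replaced by a positive number depending only on $n$. See Subsection~\ref{ssec:rate}.
\end{remark}

\subsection{The threshold for periodic sampling}
Let $\sigma^2_{\max}(\tau)$ be the supremum of the values of $\sigma^2$ for which the system is mean-square stabilizable with period $\tau$.

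\begin{theorem}\label{thm:periodic}
Under Assumption~\ref{ass}, for every $\tau>0$,
\[
\frac{1}{2h}\,e^{-6H(\tau)}\le\sigma^2_{\max}(\tau)\le\frac1{2h}\,e^{-cH(\tau)}.
\]
\end{theorem}

\begin{remark}
Suppose that Assumption~\ref{ass} holds and that $\ell:=\log(1/(2h\sigma^2))>0$. By Theorem~\ref{thm:periodic}, the supremum $\tau_{\max}$ of the admissible periods satisfies
\[
\frac1{\tau_{\max}}\asymp\frac{\alpha}{\ell}+\frac{h}{\ell+\ell^2},
\]
with universal constants. For $\ell\ge1$ this agrees with~\eqref{eq:law}. In that range, nonlinear control, adaptive sampling, and the weaker notion of stability together save at most a universal factor over the design of~\cite{CC}. As $\ell\to0$, the periodic rate diverges like $h/\ell$, while $r^*_{\rm ms}$ remains at most $h/c_*$.
\end{remark}

\subsection{Examples}
Assumption~\ref{ass} covers the single-input systems simulated in~\cite{CC}. It also covers a controllable single-input Jordan block of size $n$ with eigenvalue $a>0$. There $\alpha=a$ and $h=na$, and~\eqref{eq:law} has three regimes. The rate is of order $na$ when $na\sigma^2\ge1$, of order $na/L(h)^2$ when $L(h)\le n$, and of order $a/L(h)$ when $L(h)\ge n$.

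Neither part of Assumption~\ref{ass} can be dropped from Theorem~\ref{thm:rate}. In the next two examples, $h=na$ and $\sigma^2=1/(4h)$, so the bounds in~\eqref{eq:law} are of order $na$.

If $A=aI$ and $B=I$, then the scalar controller of item~1 of Theorem~\ref{thm:suff}, applied to each coordinate, gives $r^*\le Ca$.

Next, let $n$ be even, $\tau=1/(2a)$, $B=(1,0,\ldots,1,0)^\top$, and $A=aI+\Omega$, where $\Omega$ is block diagonal and generates planar rotations of frequencies $2\pi j/\tau$, $j=1,\ldots,n/2$. The vector $d_s:=e^{-\Omega s}B$ satisfies $\|d_s\|^2=n/2$ and $\int_0^\tau d_sd_s^\top ds=\frac\tau2I$. The gain $K(s)=-\frac4{3\tau}e^{as}d_s^\top$ then yields $\bE[\|x_\tau\|^2]=e(\frac19+\frac29)\|x_0\|^2$. Since $e<3$, we get $r^*\le2a$.

\section{Analysis and Proofs}\label{sec:proofs}
The proofs are arranged as follows:
\begin{enumerate}
\item Subsection~\ref{ssec:suff} constructs the policies of Theorem~\ref{thm:suff}.
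\item Subsection~\ref{ssec:nec}, the core of the paper, proves Theorem~\ref{thm:nec}.
\item Subsection~\ref{ssec:rate} combines the two to obtain Theorem~\ref{thm:rate}.
\item Subsection~\ref{ssec:periodic} adds an estimate near the noise threshold and proves Theorem~\ref{thm:periodic}.
\end{enumerate}
The letter $C'$ denotes finite numbers that may depend on the system and on parameters already fixed.

\subsection{Proof of Sufficiency}\label{ssec:suff}
Choose coordinates $x=(x^u,x^s)$ in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and the eigenvalues of $A_u$ have nonnegative real parts. Let $B_u$ be the corresponding block of $B$. The pair $(A_u,B_u)$ is controllable.

\subsubsection{Proof of item~1 of Theorem~\ref{thm:suff}}
We apply the classical minimum-energy feedback to the predicted state. Let $A_\epsilon:=A_u+\epsilon I$, $\alpha_\epsilon:=\alpha+\epsilon$, and $h_\epsilon:=\tr A_\epsilon$, with $\epsilon>0$. Change coordinates so that $\int_0^\infty e^{-A_\epsilon s}B_uB_u^\top e^{-A_\epsilon^\top s}ds=I$. Then
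\begin{equation}\label{eq:lyap}
A_\epsilon+A_\epsilon^\top=B_uB_u^\top.
\end{equation}

To estimate $e^{A_\epsilon s}B_u$, pass to a unitary basis in which $A_\epsilon$ is upper triangular, and let $\beta_i$ be the norm of the $i$th row of $B_u$ in that basis. By~\eqref{eq:lyap}, $\sum_i\beta_i^2=2h_\epsilon$ and $|(A_\epsilon)_{ij}|\le\beta_i\beta_j$ for $i<j$. Expand the exponential about the diagonal part by Duhamel's formula. The $i$th row of $e^{A_\epsilon s}B_u$ then has norm at most
\[
e^{\alpha_\epsilon s}\beta_i\sum_{k\ge0}\frac{s^k}{k!}\sum_{i<j_1<\cdots<j_k}\beta_{j_1}^2\cdots\beta_{j_k}^2\le e^{\alpha_\epsilon s}\beta_i\sum_{k\ge0}\frac{(2h_\epsilon s)^k}{(k!)^2}.
\]
Since $\sum_k y^k/(k!)^2\le\min\{e^y,e^{2\sqrt y}\}$ for $y\ge0$, we obtain
\[
\|e^{A_us}B_u\|^2\le\|e^{A_\epsilon s}B_u\|^2\le2h_\epsilon\exp\Big(2\alpha_\epsilon s+4\min\{h_\epsilon s,\sqrt{2h_\epsilon s}\}\Big).
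\]
By the hypothesis, we can fix $\epsilon$ so small that $\sigma^2\|e^{A_us}B_u\|^2\le1$ on $[0,\tau]$.

On $[0,\tau)$, use $u(s)=-B_u^\top\hat x(s)$ with $\hat x(s):=e^{(A_u-B_uB_u^\top)s}x^u_0$, and repeat this in every period. By~\eqref{eq:lyap}, $\frac d{ds}\|\hat x\|^2=-\|u\|^2-2\epsilon\|\hat x\|^2$. The It\^o isometry gives
\[
\bE[\|x^u_\tau\|^2]=\|\hat x(\tau)\|^2+\sigma^2\int_0^\tau\|e^{A_u(\tau-s)}B_uu(s)\|^2ds\le\|x^u_0\|^2-2\epsilon\int_0^\tau\|\hat x(s)\|^2ds.
\]
The last integral is a positive definite form in $x_0^u$. Hence $x^u_t$ and $u(t)$ decay exponentially in mean square. So does $x^s_t$, because $A_s$ is Hurwitz. \hfill\qed

\subsubsection{Proof of item~2 of Theorem~\ref{thm:suff}}
We use stabilization by noise, as in~\cite{Mao,RS}, in short bursts of samples that act on one coordinate at a time.

Put $A$ in real Jordan form, with the real parts $a_1\ge\cdots\ge a_n$ of the eigenvalues along the diagonal. Let $\nu$ be the size of $A_u$. As $p\to0$, we have $p^{-1}\log\bE[|1+\kappa Z|^p]\to\bE[\log|1+\kappa Z|]$. We can thus fix $\kappa,\gamma,\epsilon>0$ and $p\in(0,1)$ such that
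\[
\bE[|1+\kappa Z|^p]=e^{-p\gamma},\qquad h+2n\epsilon<\gamma r,\qquad a_i+2\epsilon<0\quad\text{for }i>\nu.
\]

We next choose times $1=s_0>s_1>\cdots>s_\nu>0$, vectors $u_i\in\R^m$, and rows $\phi_i\in e_i^\top+\operatorname{span}\{e_1^\top,\ldots,e_{i-1}^\top\}$ such that the vectors $g_i:=e^{-As_i}Bu_i$ satisfy
\begin{equation}\label{eq:tri}
\phi_ig_i=1,\qquad\phi_ig_j=0\quad\text{for }j<i.
\end{equation}
This is done by induction on $i$. The matrix $(\phi_lg_j)_{l,j<i}$ is unitriangular, so a suitable $\phi_i$ is obtained by subtracting a combination of $\phi_1,\ldots,\phi_{i-1}$ from $e_i^\top$. By controllability of $(A_u,B_u)$, the function $\phi_ie^{-As}B$ does not vanish identically on $(0,s_{i-1})$. This provides $s_i$ and $u_i$.

The policy repeats a {\it burst cycle} of length $T_0>1$, which we describe on $[0,T_0)$. Put $z_t:=e^{-At}x_t$ and $N_i:=\lceil(a_i+2\epsilon)T_0/\gamma\rceil$, and let $\delta>0$ be small. Sample at time $0$ and at the times $t=s_i+l\delta$, for $1\le i\le\nu$ and $0\le l<N_i$. After each of the latter samples, apply the input
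\[
\frac{\kappa}{\sigma\sqrt\delta}\,u_i\phi_iz_t
\]
for a time $\delta$. At all other times the input is zero.

Each such step multiplies $z$ by an independent Gaussian matrix. As $\delta\to0$, this matrix converges in law, with bounded moments of all orders, to $I+\kappa Zg_i\phi_i$. Since $g_i\phi_i$ is idempotent, the limit of the map $z_0\mapsto z_{T_0}$ is
\[
X=X_1\cdots X_\nu,\qquad X_i=I+(\xi_i-1)g_i\phi_i,
\]
where the $\xi_i$ are independent and $\xi_i$ is a product of $N_i$ independent copies of $1+\kappa Z$. In particular, $\bE[|\xi_i|^p]=e^{-p\gamma N_i}$ and $\bE[\|X_i\|^p]\le C'$, with $C'$ independent of $T_0$.

By~\eqref{eq:tri}, $\phi_iX=\xi_i\phi_iX_{i+1}\cdots X_\nu$, so $\bE[\|\phi_iX\|^p]\le C'e^{-p\gamma N_i}$. A bound of the same form holds for $e_i^\top X$, $i\le\nu$, because $e_i^\top$ is a combination of $\phi_1,\ldots,\phi_i$ and $N_1\ge\cdots\ge N_i$. Also, $\|e^{AT_0}z\|\le C'\sum_ie^{(a_i+\epsilon)T_0}|e_i^\top z|$. Therefore
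\[
\bE[\|e^{AT_0}X\|^p]\le C'e^{-p\epsilon T_0},
\]
with $C'$ still independent of $T_0$. For every sufficiently large $T_0$, we can now choose $\delta$ so small that the bursts are disjoint and the actual cycle satisfies
\begin{equation}\label{eq:cycle}
\bE[\|x_{T_0}\|^p]\le\tfrac12\|x_0\|^p,\qquad1+\sum_iN_i<rT_0.
\end{equation}
The expected supremum of $\|x_t\|^p$ over the $k$th cycle is then at most $C'2^{-k}\|x_0\|^p$. This is summable, so $x_t\to0$ almost surely. \hfill\qed

\subsubsection{Proof of item~3 of Theorem~\ref{thm:suff}}
We switch between a cheap mode and a rarely used safe mode, in the spirit of zooming quantizers~\cite{KPRS}. Item~1 applies for some small $\tau$. Let $T_0$ be a multiple of $\tau$ so large that~\eqref{eq:cycle} can be arranged and that the periodic controller gives $\bE[\|x_{T_0}\|^2]\le\frac12\|x_0\|^2$. Call a run of the periodic controller over a time $T_0$ a {\it safe cycle}. Both kinds of cycle satisfy
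\[
\bE[\|x_{T_0}\|^p]\le2^{-p/2}\|x_0\|^p,\qquad\sup_{t\le T_0}\bE[\|x_t\|^2]\le C'\|x_0\|^2.
\]
Let $R_k:=2^{k/4}\|x_{kT_0}\|$. At time $kT_0$, run a safe cycle if $R_k>\|x_0\|$, and a burst cycle otherwise. Then
\[
\bE[R_{k+1}^2]\le2^{-1/2}\,\bE[R_k^2]+C'\|x_0\|^2,\qquad\bE[R_k^p]\le2^{-pk/4}\|x_0\|^p.
\]
By the first inequality, $\bE[R_k^2]$ is bounded, so $\bE[\|x_t\|^2]$ decays exponentially. By the second and Markov's inequality, the expected total number of safe cycles is finite. The bound on $N(T)$ now follows from~\eqref{eq:cycle}. \hfill\qed

\subsection{Proof of Necessity}\label{ssec:nec}
We first reduce Theorem~\ref{thm:nec} to a statement about a process of the form
\begin{equation}\label{eq:z}
dz_t=b_t\,v(t)(dt+\sigma\,dw_t),\qquad b_t:=e^{-Ft}b,\qquad z_0\sim\mathcal N(0,I_\nu),
\end{equation}
where $(F,b)$ is a controllable single-input pair of dimension $\nu$ and the eigenvalues of $F$ are real and positive. There are two reductions.
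\begin{enumerate}
\item For any $(A,B)$, take a complex row $\phi$ with $\phi A=(\alpha+\mathrm i\omega)\phi$ and $\|\operatorname{Re}\phi\|=1$. Then $z_t:=\operatorname{Re}(e^{-(\alpha+\mathrm i\omega)t}\phi x_t)$ satisfies~\eqref{eq:z} with $\nu=1$, $F=\alpha$, $b=1$, and $v(t)=\operatorname{Re}(e^{-\mathrm i\omega t}\phi Bu(t))$.
\item Under Assumption~\ref{ass}, let $\Pi$ have orthonormal rows spanning the left invariant subspace of the positive eigenvalues. Define $F$ by $\Pi A=F\Pi$, and put $b:=\Pi B$. Then $z_t:=e^{-Ft}\Pi x_t$ satisfies~\eqref{eq:z} with $v=u$ and $\tr F=h$.
\end{enumerate}
In both cases, $\|e^{Ft}z_t\|\le C'\|x_t\|$. Let $(\cF_t)$ be the augmented filtration generated by $x_0$, the seed, and $w$. The $t_k$ are stopping times, and both $t_{k+1}$ and $v|_{[t_k,t_{k+1})}$ are $\cF_{t_k}$-measurable.

For $Q>0$, write
\[
|z|_Q:=(z^\top Q^{-1}z)^{1/2},\qquad g_Q(z):=\exp(-\tfrac12|z|_Q^2).
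\]
Since $|z|_Q=\sup_{\xi\ne0}\xi^\top z/(\xi^\top Q\xi)^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|z-\int q(s)f(s)\,ds\Big|^2_{Q+\int q(s)q(s)^\top ds}\le|z|_Q^2+\int f(s)^2ds
\end{equation}
for square integrable functions $q$ (vector valued) and $f$ (scalar).

The plan is to propagate the test function $g_Q$ backward in time, as in risk-sensitive control~\cite{Jac}. Each backward step adds a noise covariance to $Q$. This covariance is chosen by the controller and is random. We replace it by a fixed sequence of Gramians that does not depend on the controller, and we show that this replacement increases $\log\det Q$ by an amount bounded independently of $\nu$.

\subsubsection{Gramians of the future}
Let $\cG_t$ be the set of matrices $Q=\int b_sb_s^\top\mu(ds)$, where $\mu$ is a finite positive measure whose support is an infinite subset of $[t,\infty)$. The next lemma is the only place where we need the eigenvalues of $F$ to be real. Its proof is the classical zero-counting argument for orthogonal Chebyshev systems; see~\cite[Chapter~3]{BE}.

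\begin{lemma}\label{lem:pos}
Every $Q\in\cG_t$ is positive definite, and there is a matrix $U$ with $UQU^\top=I$ such that all Taylor coefficients at $0$ of the entire function $\zeta\mapsto Ub_{t-\zeta}$ have positive entries.
\end{lemma}

\begin{proof}
Use a basis in which $F$ is lower triangular, and let $E_j$ be the span of the first $j$ coordinates of $s\mapsto b_s$. By controllability, $\dim E_j=j$. The operator $\prod_{i\le j}(d/ds+F_{ii})$ annihilates $E_j$. By Rolle's theorem, a nonzero element of $E_j$ therefore has at most $j-1$ real zeros, counted with multiplicity. In particular, $Q>0$. Gram--Schmidt orthogonalization in $\mathrm L^2(\mu)$ gives orthonormal functions $f_j\in E_j$. Define $U$ by $Ub_s=(f_1(s),\ldots,f_\nu(s))^\top$.

Suppose that $f_j$ changes sign at only $i\le j-2$ points of $(t,\infty)$. Some nonzero $f\in E_{i+1}\subset E_{j-1}$ vanishes at these points. They are its only zeros, and they are simple. Hence $ff_j$ does not change sign on $[t,\infty)$ and has finitely many zeros, which contradicts $\int ff_j\,d\mu=0$. So $f_j$ has $j-1$ distinct zeros in $(t,\infty)$.

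Every element of $E_j$ tends to $0$ at $+\infty$. By Rolle's theorem, every derivative $f_j^{(l)}$ also has $j-1$ distinct zeros in $(t,\infty)$. It is a nonzero element of $E_j$, so it has no zero in $(-\infty,t]$. Moreover, $|f_j^{(l)}(s)|\to\infty$ as $s\to-\infty$. Thus $f_j^{(l)}$ and $f_j^{(l+1)}$ have opposite signs on $(-\infty,t]$. Choosing the sign of $f_j$ so that $f_j(t)>0$ completes the proof.
\end{proof}

Fix $r>0$. For an integer $J\ge1$, define
\[
\Phi(Q,s):=\log|b_s|_Q+\log|F^Jb_s|_Q-Jrs.
\]
Note that
\begin{equation}\label{eq:lip}
\Phi(Q',s)\ge\Phi(Q,s)-\log\Lambda\qquad\text{whenever }0<Q'\le\Lambda Q.
\end{equation}
For $Q\in\cG_t$ we have $|z|_Q=\|Uz\|$. By Lemma~\ref{lem:pos}, each of the three terms of $\Phi(Q,s)$ is then decreasing in $s$ on $(-\infty,t]$. So there is a unique $\rho=\rho(Q,t)\in(0,1/r]$ with
\begin{equation}\label{eq:rho}
\Phi(Q,t-\rho)=\Phi(Q,t)+J.
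\end{equation}
We call $[t-\rho,t]$ the {\it cell} of $(Q,t)$. The next lemma enlarges $Q$ so that every input direction in the cell becomes short. It does so in two ways: $Q_i^-$ uses times in the cell, and $Q_i^+$ uses only times in $[t,\infty)$. We use the weights
\[
p_i:=7\cdot8^{-i-1}\quad(i\ge0),\qquad\text{for which}\quad\sum_ip_i=1,\quad\sum_iip_i=\tfrac17,\quad\sum_i4^ip_i<\infty.
\]

\begin{lemma}\label{lem:cover}
There are universal constants $J_0,C_1\ge1$ with the following property. For $J\ge J_0$ and $Q\in\cG_t$, there are sequences $Q\le Q_0^\pm\le Q_1^\pm\le\cdots$, with $Q_i^+\in\cG_t$ and $Q_i^-\in\cG_{t-\rho}$, such that
\begin{align}
|b_s|_{Q_i^\pm}&\le4^{-i-1}e^{-J/10}\,|b_s|_Q\qquad\text{for all }s\in[t-\rho,t],\label{eq:short}\\
\sum_ip_i\log\det Q_i^\pm&\le\log\det Q+C_1J\min\{\nu,J\},\label{eq:det}\\
\sum_ip_i\Phi(Q_i^+,t)&\ge\Phi(Q,t)-C_1J,\label{eq:plus}\\
\sum_ip_i\Phi(Q_i^-,t-\rho)&\ge\Phi(Q,t)+J/2.\label{eq:minus}
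\end{align}
\end{lemma}

\begin{proof}
{\it Step 1: Low-dimensional approximation.}
With $U$ from Lemma~\ref{lem:pos}, write
\[
\beta(\zeta):=\frac{Ub_{t-\rho\zeta}}{|b_t|_Q}=\sum_{l\ge0}\beta_l\zeta^l.
\]
The vectors $\beta_l$ have positive entries. By~\eqref{eq:rho}, neither $|b_s|_Q$ nor $|F^Jb_s|_Q$ varies by more than a factor $e^J$ across the cell. Hence $\|\beta(\zeta)\|\ge1$ on $[0,1]$, $\|\beta(\zeta)\|\le\|\beta(1)\|\le e^J$ on the closed complex unit disk, and
\[
\Big\|\sum_{l\ge J}\binom lJ\beta_l\Big\|=\frac{\|\beta^{(J)}(1)\|}{J!}\le e^J\|\beta_J\|\le e^{2J}.
\]
Put $d_i:=2^{i+5}J$, $\epsilon_i:=2^{-(i+2)J}$, and $\delta_i:=4^{-i-1}e^{-J/10}$. By positivity and the bound $\binom dJ\ge(d/J)^J$,
\begin{equation}\label{eq:tail}
\Big\|\sum_{l\ge d_i}\beta_l\zeta^l\Big\|\le\Big(\frac{e^2J}{d_i}\Big)^J\le\epsilon_i\qquad\text{for }\zeta\in[0,1].
\end{equation}
We take $J_0$ so large that $4d_i\epsilon_i\le\delta_i$ for all $i\ge0$ and $J\ge J_0$.

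{\it Step 2: Choice of nodes.}
Let $\gamma$ be a continuous curve in $\R^\nu$, defined on a compact interval, that stays within distance $\epsilon$ of a subspace of dimension at most $d$, where $d\ge1$. Let $\delta\ge4d\epsilon>0$. We claim that there are at most $d$ nodes $\zeta_l$ such that
\begin{equation}\label{eq:nodes}
Y:=\Big(\frac{2d}\delta\Big)^2\sum_l\gamma(\zeta_l)\gamma(\zeta_l)^\top\qquad\text{satisfies}\qquad|\gamma(\zeta)|_{I+Y}\le\delta\quad\text{for all }\zeta.
\end{equation}
We use Auerbach's maximal-volume argument. Project the curve orthogonally onto the subspace. Among the bases of the span of the projected curve that consist of points of that curve, choose one of maximal volume. By Cramer's rule, every projected point has coefficients $|c_l|\le1$ in this basis. Thus $\|\gamma(\zeta)-\sum_lc_l\gamma(\zeta_l)\|\le(d+1)\epsilon\le\delta/2$. Since $|\gamma(\zeta_l)|_{I+Y}\le\delta/(2d)$, the claim follows.

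{\it Step 3: The sequence $Q_i^-$.}
By~\eqref{eq:tail}, Step~2 applies to $\gamma=\beta/\|\beta\|$ on $[0,1]$ with $(d,\epsilon,\delta)=(d_i,\epsilon_i,\delta_i)$. Let $Y_i$ be the resulting matrix, and set
\[
Q_i^-:=U^{-1}(I+Y_0+\cdots+Y_i)U^{-\top}.
\]
This adds finitely many point masses in the cell to the measure of $Q$, so $Q_i^-\in\cG_{t-\rho}$. The bound~\eqref{eq:short} follows from~\eqref{eq:nodes}. Also, $\|Y_i\|\le4d_i^3/\delta_i^2=2^{7i+21}J^3e^{J/5}$. For $J_0$ large enough, we get
\begin{equation}\label{eq:sizeminus}
Q_i^-\le2^{7i}e^{J/4}Q,\qquad\operatorname{rank}(Q_i^--Q)\le2d_i.
\end{equation}
By~\eqref{eq:lip} and~\eqref{eq:rho}, the left side of~\eqref{eq:minus} is at least $\Phi(Q,t)+J-J/4-\log2$. This proves~\eqref{eq:minus}.

{\it Step 4: The sequence $Q_i^+$.}
Let $\omega_0>0$ be the minimum, over the circle $|\zeta|=1/2$, of the harmonic measure of the segment $[-1/2,0]$ in the unit disk slit along that segment. Put $D_i:=\lceil4/\omega_0\rceil d_i$. On the segment, $\beta$ is within $2^{-D_i}e^J$ of the span of $\beta_0,\ldots,\beta_{D_i-1}$. Apply Step~2 to $\gamma=\beta$ on the segment, with $d=D_i$ and $\delta=4D_i2^{-D_i}e^J$. The resulting matrix $Y_i'$ satisfies $\|Y_i'\|\le8^{D_i}$ and
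\[
|\beta(\zeta)|_{I+Y_i'}\le2^{-D_i/2}e^J\qquad\text{for }\zeta\in[-1/2,0].
\]
Extend the norm to complex vectors as a Hermitian norm. The function $\log|\beta(\zeta)|_{I+Y_i'}$ is subharmonic and is at most $J$ on the unit disk. By the two-constants theorem~\cite[Section~4.3]{Ran}, that is, by the maximum principle in the slit disk,
\[
|\beta(\zeta)|_{I+Y_i'}\le2^{-\omega_0D_i/2}e^J\le2^{-2d_i}e^J\qquad\text{for }|\zeta|=1/2.
\]
Cauchy's estimate gives $|\beta_l|_{I+Y_i'}\le2^{l-2d_i}e^J$. Summing over $l<d_i$ and using~\eqref{eq:tail}, we find that for $\zeta\in[0,1]$,
\[
|\beta(\zeta)|_{I+Y_i'}\le2^{-d_i}e^J+\epsilon_i\le2\epsilon_i\le\delta_i\|\beta(\zeta)\|.
\]
So $Q_i^+:=U^{-1}(I+Y_0'+\cdots+Y_i')U^{-\top}$ satisfies~\eqref{eq:short}. Its nodes correspond to times $t-\rho\zeta\ge t$, so $Q_i^+\in\cG_t$. Moreover,
\begin{equation}\label{eq:sizeplus}
Q_i^+\le e^{C2^iJ}Q,\qquad\operatorname{rank}(Q_i^+-Q)\le C2^iJ,
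\end{equation}
and~\eqref{eq:plus} follows from~\eqref{eq:lip}.

Finally, \eqref{eq:sizeminus} and~\eqref{eq:sizeplus} give $\log\det Q_i^\pm-\log\det Q\le C4^iJ\min\{\nu,J\}$. This proves~\eqref{eq:det}.
\end{proof}

Let $\Sigma$ be a noise covariance generated in the cell. A single matrix $Q_i^\pm$ need not dominate $Q+\Sigma$, and multiplying it by a constant would cost a multiple of $\nu$ in the log-determinant. The next lemma avoids this loss by using the whole sequence.

\begin{lemma}\label{lem:avg}
Let $0<Q_0\le Q_1\le\cdots$ and $\Sigma\ge0$. If $\tr(Q_i^{-1}\Sigma)\le16^{-i-1}$ for all $i$, then
\[
\sum_ip_iQ_i^{-1}\le(Q_0+\Sigma)^{-1}.
\]
\end{lemma}

\begin{proof}
Fix $z$. For any matrix $D$ with $0\le D\le Q_i^{-1}$,
\[
\|\Sigma^{1/2}Dz\|^2\le\tr(\Sigma D)\,z^\top Dz\le16^{-i-1}z^\top Dz.
\]
Taking $D=Q_i^{-1}$ shows that $\Sigma^{1/2}Q_i^{-1}z\to0$. Now take $D=\Delta_i:=Q_i^{-1}-Q_{i+1}^{-1}$. Telescoping and the Cauchy--Schwarz inequality give
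\[
\|\Sigma^{1/2}Q_0^{-1}z\|^2\le\Big(\sum_i4^{-i-1}(z^\top\Delta_iz)^{1/2}\Big)^2\le\sum_i8^{-i-1}z^\top\Delta_iz=z^\top\Big(Q_0^{-1}-\sum_ip_iQ_i^{-1}\Big)z.
\]
Hence $\sum_ip_iQ_i^{-1}\le Q_0^{-1}-Q_0^{-1}\Sigma Q_0^{-1}\le(Q_0+\Sigma)^{-1}$.
\end{proof}

\subsubsection{The effect of one sample}
Put $S:=1/(r\sigma^2)$ and $\eta:=1/(80C_1)$. Increase the universal constant $J_0$, keeping $C_1$ fixed, so that
\begin{equation}\label{eq:J0}
\sqrt e\,\big(e^{-\eta J_0/4}+e^{-J_0/40}\big)\le\tfrac12.
\end{equation}
Then define
\[
J:=\big\lceil\max\{J_0,10\log(1+S)\}\big\rceil,\qquad\theta:=\frac{\eta}{4C_1\min\{\nu,J\}},
\]
and
\[
\Psi(Q,t):=\theta\log\det Q-\eta\,\Phi(Q,t).
\]
Note that $J\le CL(r)$. By \eqref{eq:det}--\eqref{eq:minus},
\begin{equation}\label{eq:psi}
\sum_ip_i\Psi(Q_i^+,t)\le\Psi(Q,t)+\frac J{40},\qquad\sum_ip_i\Psi(Q_i^-,t-\rho)\le\Psi(Q,t)-\frac{\eta J}4.
\end{equation}

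Fix a policy and a horizon $T$, and write $\bar t_k:=\min\{t_k,T\}$. Let
\[
G_T:=\int_T^{T+1}b_sb_s^\top ds=e^{-FT}G_0e^{-F^\top T}\in\cG_T.
\]
For a random time $\vartheta$ with values in $[0,T]$, define
\[
\mathcal M(\vartheta):=\sup\Big\{e^{-\Psi(Q,t)}\,\bE\big[\bfo_{\{\vartheta\le t\}}\,g_Q(z_\vartheta)\big]:\ t\le T,\ Q\in\cG_t,\ Q\ge G_T\Big\}.
\]
The pairs $(Q,t)$ here are deterministic. Those with $t<0$ contribute $0$. On the others, $e^{-\Psi}$ is bounded, because $Q\ge G_T$. So $\mathcal M(\vartheta)$ is bounded uniformly in $\vartheta$.

\begin{lemma}\label{lem:step}
For every $k\ge0$, $\mathcal M(\bar t_{k+1})\le e^J\mathcal M(\bar t_k)$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of $\cF_{\bar t_k}$-measurable times $\vartheta$ with $\bar t_k\le\vartheta\le\bar t_{k+1}$. These are stopping times, and $\bar t_{k+1}$ is one of them. Let $\mathcal M^*:=\sup_{\vartheta\in\mathcal T}\mathcal M(\vartheta)<\infty$. Fix $\vartheta\in\mathcal T$ and a pair $(Q,t)$ as in the definition of $\mathcal M$. Take $\rho$ and $Q_i^\pm$ from Lemma~\ref{lem:cover}.

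We go backward from $\vartheta$ until we reach the last sample, reach the end of the cell, or accumulate a fixed amount of noise. Precisely, let $\vartheta'$ be the smallest $s\in[\bar t_k,\vartheta]$ such that
\[
s\ge\min\{\vartheta,t-\rho\}\qquad\text{and}\qquad\sigma^2\int_s^\vartheta v(s')^2\,|b_{s'}|_Q^2\,ds'\le e^{J/10}.
\]
The input on $[\bar t_k,\bar t_{k+1})$ is known at time $\bar t_k$, so $\vartheta'\in\mathcal T$. For the same reason, the conditional law of $z_\vartheta-z_{\vartheta'}$ given $\cF_{\vartheta'}$ is Gaussian, with mean and covariance
\[
a=\int_{\vartheta'}^\vartheta b_sv(s)\,ds,\qquad\Sigma=\sigma^2\int_{\vartheta'}^\vartheta b_sb_s^\top v(s)^2ds.
\]

We work on the $\cF_{\bar t_k}$-measurable event $\{\vartheta\le t\}$. There, either $\vartheta'=\vartheta$ or $[\vartheta',\vartheta]$ lies in the cell. In particular, $\vartheta-\vartheta'\le1/r$. Inequality~\eqref{eq:cs}, with $q(s)=b_sv(s)/\sqrt r$ and $f=\sqrt r$ on $[\vartheta',\vartheta]$, gives $|z|^2_{Q+(1+S)\Sigma}\le|z+a|^2_{Q+\Sigma}+1$ for all $z$. By Gaussian integration,
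\begin{align*}
\bE[g_Q(z_\vartheta)\mid\cF_{\vartheta'}]&=\det(I+Q^{-1}\Sigma)^{-1/2}\,g_{Q+\Sigma}(z_{\vartheta'}+a)\\
&\le\sqrt e\,\big(1+\tr(Q^{-1}\Sigma)\big)^{-1/2}\,g_{Q+(1+S)\Sigma}(z_{\vartheta'}).
\end{align*}
We have $(1+S)\tr(Q^{-1}\Sigma)\le e^{J/5}$. By~\eqref{eq:short}, Lemma~\ref{lem:avg} therefore applies to $(1+S)\Sigma$ and to either sequence $Q_i^\pm$. Since $Q\le Q_0^\pm$, we obtain, for both signs,
\begin{equation}\label{eq:cond}
\bE[g_Q(z_\vartheta)\mid\cF_{\vartheta'}]\le\sqrt e\,\big(1+\tr(Q^{-1}\Sigma)\big)^{-1/2}\prod_ig_{Q_i^\pm}(z_{\vartheta'})^{p_i}.
\end{equation}
For any $\vartheta''\in\mathcal T$, H\"older's inequality, the definition of $\mathcal M$, and~\eqref{eq:psi} give
\begin{align}
\bE\Big[\bfo_{\{\vartheta''\le t\}}\prod_ig_{Q_i^+}(z_{\vartheta''})^{p_i}\Big]&\le e^{\Psi(Q,t)+J/40}\,\mathcal M(\vartheta''),\label{eq:hplus}\\
\bE\Big[\bfo_{\{\vartheta''\le t-\rho\}}\prod_ig_{Q_i^-}(z_{\vartheta''})^{p_i}\Big]&\le e^{\Psi(Q,t)-\eta J/4}\,\mathcal M(\vartheta'').\label{eq:hminus}
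\end{align}
By minimality of $\vartheta'$, the event $\{\vartheta\le t\}$ is covered by three $\cF_{\bar t_k}$-measurable events. On each we apply~\eqref{eq:cond}, and then continue as follows:
\begin{enumerate}
\item On $\{\vartheta'=\bar t_k\}$, use~\eqref{eq:hplus} with $\vartheta''=\bar t_k$.
\item On $\{\vartheta'\le t-\rho\}$, use~\eqref{eq:hminus} with $\vartheta''=\vartheta'$.
\item On $\{\tr(Q^{-1}\Sigma)=e^{J/10}\}$, use~\eqref{eq:hplus} with $\vartheta''=\vartheta'$. Here~\eqref{eq:cond} supplies an extra factor $e^{-J/20}$.
\end{enumerate}
Adding the three contributions, we get
\[
e^{-\Psi(Q,t)}\,\bE\big[\bfo_{\{\vartheta\le t\}}g_Q(z_\vartheta)\big]\le\sqrt e\,e^{J/40}\mathcal M(\bar t_k)+\sqrt e\,\big(e^{-\eta J/4}+e^{-J/40}\big)\mathcal M^*.
\]
Take the supremum over $(Q,t)$ and $\vartheta$. By~\eqref{eq:J0} and the finiteness of $\mathcal M^*$, we conclude that $\mathcal M^*\le2\sqrt e\,e^{J/40}\mathcal M(\bar t_k)\le e^J\mathcal M(\bar t_k)$.
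\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:nec}}
The constants $C'$ below depend neither on $T$ nor on the policy. We first bound $\mathcal M(0)$. Since $b_t$ is bounded on $[0,\infty)$, we have $\Phi(Q,t)\le\log\|Q^{-1}\|+C'$ for $t\ge0$. As $\theta+\eta\le1/2$,
\[
e^{-\Psi(Q,t)}\le C'\det(Q^{-1})^\theta\,\|Q^{-1}\|^\eta\le C'\det(I+Q^{-1})^{1/2}.
\]
On the other hand, $\bE[g_Q(z_0)]=\det(I+Q^{-1})^{-1/2}$. Hence $\mathcal M(0)\le C'$.

Let $k:=\lfloor rT\rfloor$. By Lemma~\ref{lem:step}, $\mathcal M(\bar t_k)\le C'e^{JrT}$. On the event $\{N(T)\le rT\}$, we have $\bar t_k=T$. We test with the pair $(G_T,T)$, for which
\[
\Psi(G_T,T)=\Psi(G_0,0)-2\theta T\tr F+\eta JrT,\qquad g_{G_T}(z_T)=g_{G_0}(e^{FT}z_T).
\]
On $\{\|x_T\|\le M\}$, the last quantity is at least a positive number independent of $T$. Therefore
\[
\bP\big(\|x_T\|\le M,\ N(T)\le rT\big)\le C'\exp\Big(2JrT-\frac{c\,T\tr F}{\min\{\nu,J\}}\Big).
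\]
Recall that $J\le CL(r)$. The first reduction has $\nu=1$ and $\tr F=\alpha$, and the second has $\tr F=h$. Together they prove the theorem. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{ssec:rate}
Let $r$ be a sufficient rate, and run the corresponding policy from a standard Gaussian $x_0$. By Fatou's lemma and monotone convergence, the probability in Theorem~\ref{thm:nec} has a positive lower limit as $T\to\infty$ once $M$ is large. Hence
\[
\alpha\le CrL(r),\qquad h\le CrL(r)^2.
\]
By the second inequality,
\[
L(r)\le L(h)+\log\max\{1,h/r\}\le L(h)+C+2\log L(r).
\]
Since $L(h)\ge1$, it follows that $L(r)\le CL(h)$. This proves the lower bound for $r^*$, and hence for $r^*_{\rm ms}\ge r^*$.

For the upper bound, suppose first that $L(h)\le3$. Then $h/c_*\le Ch/L(h)^2$, and items~2 and~3 of Theorem~\ref{thm:suff} give the bounds for $r^*$ and $r^*_{\rm ms}$. Now suppose that $L(h)>3$, so that $\log(1/(2h\sigma^2))\ge L(h)/2$. Define $\tau$ by
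\[
\frac1\tau=\frac{25\alpha}{L(h)}+\frac{625h}{L(h)^2}.
\]
Then $6H(\tau)\le12L(h)/25<L(h)/2$, and item~1 gives $r^*\le r^*_{\rm ms}\le1/\tau$. \hfill\qed

The proof of the upper bound did not use Assumption~\ref{ass}. Without that assumption we still have $\alpha\le CrL(r)$, which yields $r^*\ge c\alpha/L(\alpha)$ in the same way. Since $h\le n\alpha$ and $L(\alpha)\le L(h)+\log n$, Remark~\ref{rem:general} follows.

\subsection{Proof of Theorem~\ref{thm:periodic}}\label{ssec:periodic}
The lower bound is item~1 of Theorem~\ref{thm:suff}. For the upper bound, fix a stabilizing gain with period $\tau$. Put $\ell:=\log(1/(2h\sigma^2))$ and $S:=\tau/\sigma^2=2h\tau e^\ell$. We must show that $\ell\ge cH(\tau)$. We first prove that
\begin{equation}\label{eq:near}
\ell\ge\frac{S}{6(1+S)^4}.
\end{equation}

Use the second reduction of Subsection~\ref{ssec:nec}, now with a deterministic $z_0$. For a positive integer $N$, define backward
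\[
P_N:=G_{N\tau},\qquad P_k:=P_{k+1}+\frac1{\sigma^2}\int_{k\tau}^{(k+1)\tau}\frac{b_sb_s^\top}{|b_s|^2_{P_{k+1}}}\,ds\in\cG_{k\tau}.
\]
This is the Riccati recursion of~\cite{CC} with zero running costs, written for the inverse matrices in the coordinates $z$. By the It\^o isometry and~\eqref{eq:cs}, with integrals over $[k\tau,(k+1)\tau]$,
\[
\bE\big[|z_{(k+1)\tau}|^2_{P_{k+1}}\mid\cF_{k\tau}\big]=\Big|z_{k\tau}+\int b_su(s)\,ds\Big|^2_{P_{k+1}}+\sigma^2\int u(s)^2|b_s|^2_{P_{k+1}}ds\ge|z_{k\tau}|^2_{P_k}.
\]
Thus $|z_0|^2_{P_0}\le\bE[|\Pi x_{N\tau}|^2_{G_0}]$, which tends to $0$ as $N\to\infty$ for every $z_0$. Fix $N$ so large that $P_0\ge G_0$. Then
\begin{equation}\label{eq:ends}
\log\det P_0-\log\det P_N\ge2hN\tau,\qquad|b_0|_{P_0}\le|b_{N\tau}|_{P_N}.
\end{equation}

Let $U_k$ be the matrix of Lemma~\ref{lem:pos} for $P_{k+1}\in\cG_{(k+1)\tau}$, and let $Y_k:=U_k(P_k-P_{k+1})U_k^\top$. Since $\tr Y_k=S$, we have $P_k\le(1+S)P_{k+1}$. Consider the ratios
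\[
\gamma_k:=\frac{|b_{k\tau}|_{P_{k+1}}}{|b_{(k+1)\tau}|_{P_{k+1}}}\ge1.
\]
By telescoping and~\eqref{eq:ends}, $\prod_{k<N}\gamma_k\le(1+S)^{N/2}$. So $\gamma_k\le1+S$ for at least $N/2$ indices $k$.

Take such an index, and let $s\in[k\tau,(k+1)\tau]$. By Lemma~\ref{lem:pos}, $U_kb_s\ge U_kb_{(k+1)\tau}\ge0$ entrywise, so the cosine of the angle between these two vectors is at least $1/\gamma_k$. Hence $Y_k$ has an eigenvalue of at least $y:=S/(1+S)^2\le1/4$, and
\[
\log\det(I+Y_k)\le S-\big(y-\log(1+y)\big)\le S-y^2/3.
\]
For the other indices, $\log\det(I+Y_k)\le S$. Summing over $k$ and using~\eqref{eq:ends}, we get $Se^{-\ell}=2h\tau\le S-y^2/6$. This implies~\eqref{eq:near}.

In particular, $\ell>0$, so $L(h)=\log(e+2e^\ell)\le\ell+2$. Since $1/\tau\ge r^*$, Theorem~\ref{thm:rate} gives
\[
\alpha\tau+\sqrt{h\tau}\le C(\ell+2).
\]
If $\ell\ge1$, this shows that $H(\tau)\le C\ell$. If $\ell<1$, it shows that $h\tau\le C$, and hence that $S\le C$. In that case~\eqref{eq:near} gives $\ell\ge cS\ge2ch\tau\ge cH(\tau)$. \hfill\qed

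\end{document}
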